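# ROUNDED RESIDUALS AND THE COMPLEXITY OF MONOTONE MIXED COMPLEMENTARITY PROBLEMS

Claude

*Autonomous unpublished manuscript*

We count the evaluations needed to solve, to accuracy $2^{-b}$, a strongly monotone mixed complementarity problem with $m\ge1$ free variables and condition number at most $2^b$. The only access to the problem is through residuals correctly rounded to $p$ significant binary digits. For an absolute constant $C$ and $b\ge Cm^2(m+p)$, every randomized algorithm needs $(b/(Cm^3))^m$ evaluations. This holds even for the unconstrained minimization of a smooth strongly convex function, where nested bisection is therefore optimal up to a constant factor for fixed $m$ and $p$. When $p$ is a function of $b$, polynomially many evaluations suffice if and only if $\liminf p/b>0$.

## 1. Introduction

A path-following method needs a trajectory that leads to a solution, and it needs enough information to stay near that trajectory. For mixed complementarity problems the trajectories were supplied by Monteiro and Pang (1996), who carried the work of McLinden (1980) and Kojima et al. (1989) over to problems with free variables. This paper concerns the information. We show that residuals known to a fixed number of significant digits cannot support a polynomial method, even in the monotone case.

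Let $F=(f,g):R^n\times R^m\to R^n\times R^m$ be given. The problem is to find $(x,y,z)\in R_+^{2n}\times R^m$ such that

$$H(x,y,z)\equiv\begin{pmatrix}f(x,z)-y\\ g(x,z)\end{pmatrix}=0,\qquad x^Ty=0. \tag{1}$$

The case $m=0$ is the standard nonlinear complementarity problem. The case $n=0$, $g=\nabla\phi$ is the Karush-Kuhn-Tucker system for minimizing $\phi$ without constraints. For an integer $b$ with $\kappa\equiv2^b>n+m\ge1$, let $\mathcal M(n,m,b)$ be the class of mappings $F$ such that, for all $u$ and $v$,

$$(F(u)-F(v))^T(u-v)\ge\|u-v\|^2,\qquad \|F(u)-F(v)\|\le\kappa\|u-v\|,\qquad \|F(0)\|\le\kappa. \tag{2}$$

Each such $F$ is a uniform $P$-function. By Theorem 4 of Monteiro and Pang (1996), the interior-point mapping $(x,y,z)\mapsto(x\circ y,H(x,y,z))$ is then a homeomorphism of $R_+^{2n}\times R^m$ onto $R^n_+\times R^{n+m}$. Thus (1) has a unique solution $(x^*,y^*,z^*)$, and an interior trajectory leads to it from every interior point.

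We model an evaluation of $H$ as follows.

**DEFINITION 1.** For an integer $p\ge0$, let $T_p\equiv\{a2^e\mid a,e\text{ integers},\ |a|<2^p\}$. The *$p$-digit reading* of a real number $s$ is the function $t\mapsto\operatorname{sgn}(s-t)$ on $T_p$. A vector is read componentwise.

For $p=0$ the reading is the sign. For $p\ge1$ it gives $s$ rounded up and rounded down to $p$ significant binary digits, with no overflow or underflow. Its relative error is then at most $2^{1-p}$.

An algorithm may request the reading of $H$ at any point of $R^{2n+m}$, and its own computations are exact and free of charge. Let $Q(n,m,b,p)$ be the least number of readings with which a randomized algorithm finds, for every $F\in\mathcal M(n,m,b)$ and with probability at least $1/2$, a point within $1/\kappa$ of $(x^*,z^*)$.

Our main result is that, for an absolute constant $C$,

$$Q(n,m,b,p)\ge\left(\frac{b}{Cm^3}\right)^m\qquad\text{if } m\ge1\text{ and } b\ge Cm^2(m+p). \tag{3}$$

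The bound already holds for minimizing a $C^\infty$ strongly convex function, and rounded values of the objective do not help. For any fixed $p$, therefore, $2^m$ evaluations are necessary when $b$ is a suitable multiple of $m^3$.

We also prove two upper bounds. For fixed $m$ and $p$, the first shows that $Q(0,m,b,p)$ has exact order $b^m$. The second shows that any fixed fraction of $b$ digits restores a polynomial bound, while by (3) a vanishing fraction does not. The number $n$ of complementary pairs enters both bounds linearly, so the difficulty lies with the free variables.

With exact evaluations, cutting plane methods solve convex and monotone problems in a number of steps polynomial in the dimension and $b$ (Nemirovski and Yudin 1983, Nemirovski et al. 2010). Their finite precision versions ask the oracle for more digits as $b$ grows (Grötschel et al. 1988). Gradient methods tolerate a fixed relative error (Polyak 1987), but their step count is polynomial in $\kappa$, not in $b$. By (3), no method has both advantages.

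The earlier lower bounds known to us for discrete gradient information are polynomial. Basu et al. (2025) obtain bounds quadratic in the dimension when the algorithm selects the bit of the gradient that it receives. Anikin et al. (2026) study the vector of gradient signs, which is our case $p=0$, and obtain a bound of order $b$.

Several ingredients come from earlier work. Hiding information along a random curve is the idea behind the lower bound of Etessami et al. (2020) for Tarski fixed points. Nested problems in which each level must be solved before the next can be used appear in Fearnley et al. (2020), and Batziou et al. (2026) embed them in order-preserving maps. Nested bisection is classical; see Shellman and Sikorski (2003).

The new tool, developed in §2, turns a nested problem into a smooth convex function whose rounded gradient reveals nothing about the levels not yet reached. In §3 we give a hard family of nested problems, and in §4 we deduce (3). The upper bounds are in §5.

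## 2. A general construction

The Euclidean norm is denoted by $\|\cdot\|$, logarithms are binary, and $C$ denotes absolute constants. For $\zeta\in R^m$ we write $\zeta^j\equiv(\zeta_{j+1},\dots,\zeta_m)$. The vector $\zeta^m$ is empty and has norm zero.

**DEFINITION 2.** Let $\Lambda\ge(m+1)^m$. A *$\Lambda$-system* $\psi$ consists of $C^2$ functions $\psi_j:R^{m-j}\to R$, $j=1,\dots,m$, such that $\psi_j$ vanishes outside $[-\Lambda,\Lambda]^{m-j}$, and $\psi_j$ and its first and second partial derivatives are at most $\Lambda$ in absolute value. Put

$$\Delta_j(\zeta)\equiv\zeta_j-\psi_j(\zeta^j).$$

The *label* of $\zeta$ is the number $k$ of leading zeros of $(\Delta_1(\zeta),\dots,\Delta_m(\zeta))$, together with the sign of $\Delta_{k+1}(\zeta)$ if $k<m$.

Here $\psi_m$ is a constant. Back substitution shows that the equations $\Delta_j=0$ have a unique solution $\zeta^*$.

**THEOREM 1.** *Let $m\ge1$, $p\ge0$ and $\Lambda\ge(m+1)^m$. There exist a nonsingular matrix $A$, a number $\kappa_0$ with $\log\kappa_0\le Cm(\log\Lambda+mp)$, and for each $\Lambda$-system $\psi$ a $C^\infty$ function $\phi_\psi:R^m\to R$, such that the following statements hold:*

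*(a) $I\preceq\nabla^2\phi_\psi\preceq\kappa_0I$ on $R^m$;*

*(b) the minimizer of $\phi_\psi$ is $z^*=A^{-1}\zeta^*$; moreover $\|z^*\|\le1$, and $\|z-z^*\|\le1/\kappa_0$ implies $\|Az-\zeta^*\|_\infty\le1/\Lambda$;*

*(c) if $\psi$ and $\psi'$ give the same label to every $\zeta$ with $\|\zeta-Az\|_\infty\le1/\Lambda$, then $(\phi_\psi(z),\nabla\phi_\psi(z))$ and $(\phi_{\psi'}(z),\nabla\phi_{\psi'}(z))$ have the same $p$-digit reading.*

We begin with a nonsmooth function in which each level exerts a much weaker force than the preceding one. Smoothing this function directly would not give (c). The weak forces would displace the surfaces on which a digit of the gradient changes, and bisection could detect the displacement. We therefore first modify the conjugate function so that these surfaces are exactly independent of the weak forces.

We now fix the parameters. Write $X\lesssim Y$ if $X\le\Lambda^CY$. Let $C_0$ be an absolute constant, sufficiently large compared with the exponents implicit below, none of which depends on $C_0$. Set

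$$q=\lceil2(C_0+10)(\log\Lambda+mp)\rceil,\quad \delta=2^{-q},\quad \mu=\delta^{2m+2},\quad \ell=\delta^{4m+2},\quad r_j=\delta^{4(m+1-j)},$$

$$T'=\{0\}\cup\{t\in T_p\mid \ell\le|t|\le1\},\qquad M=|T'|,\qquad \gamma=\frac1{8m(M+1)^m}.$$

Counting the elements of $T_p$ between consecutive powers of two gives $M+1\le2^{p+4}mq$. Since $q\ge16m$,

$$\log(1/\gamma)\le10\log\Lambda+mp+m\log(q/m)\le10\log\Lambda+mp+q/4.$$

Consequently

$$\Lambda^{C_0}\delta\le\gamma. \tag{4}$$

Let $V$ be the $m\times m$ matrix with entries $V_{ij}=i^{j-1}$ and columns $v_j$. Let $c(w)\equiv V^{-1}w$. For $J\subseteq\{1,\dots,m\}$ with $|J|=k$, let $V_J$ be the submatrix formed by the rows in $J$ and the first $k$ columns. The matrices $V$ and $V^T$ have $\infty$-norm at most $\Lambda$, and by Lagrange interpolation so does $V_J^{-1}$. Splitting $w_J=\sum_lc_l(w)(v_l)_J$ at $l=k$, we obtain

$$|(V_J^{-1}w_J)_j-c_j(w)|\le\Lambda^2\max_{l>k}|c_l(w)|\qquad(j\le k), \tag{5}$$

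where an empty maximum is zero.

Let $\mathcal D$ be the set of all numbers $|(V_J^{-1}t)_j|$ with $t\in(T')^J$ and $j\le|J|$, as $J$ varies. It has at most $m(M+1)^m$ elements. Intervals of radius $2\gamma\delta^{2j}$ about these elements cover at most half of $[\delta^{2j},2\delta^{2j}]$. We may therefore choose

$$d_j\in[\delta^{2j},2\delta^{2j}]\quad\text{with}\quad\operatorname{dist}(d_j,\mathcal D)\ge\gamma d_j\qquad(j=1,\dots,m). \tag{6}$$

These numbers satisfy

$$d_l\le2\delta^2d_j\ \text{ and }\ d_jr_j\le2\delta^2d_lr_l\quad(l>j),\qquad d_jr_j\le2\delta^2\mu,\qquad \ell\le\mu\le\delta^2d_j. \tag{7}$$

Define $A$ by $(Az)_j=v_j^Tz/r_j$, and write $\zeta=Az$. If $\|\zeta\|_\infty\le\Lambda$, then $\|z\|\lesssim\delta^4$, and hence $\|z\|\le1$.

Let $\chi:R^m\to[0,1]$ be a smooth radial function that equals $1$ for $\|z\|\le1$ and $0$ for $\|z\|\ge2$, with gradient and Hessian bounded by an absolute constant. Let $\theta(t)=(1+t^2)^{1/2}$. For a $\Lambda$-system $\psi$ and $s\in[-1,1]^m$, define

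$$\Psi_j(z)=\zeta_j-\chi(z)\psi_j(\zeta^j),\qquad \Phi_s(z)=\sum_{j=1}^md_jr_j\big(s_j\Psi_j(z)+\delta\theta(\zeta_j)\big)+\frac\mu2\|z\|^2 .$$

**LEMMA 1.** *For every $s\in[-1,1]^m$ and $z\in R^m$, the following statements hold:*

*(a) $\nabla^2\Phi_s(z)\succeq(\mu/2)I$ and $\|\nabla\Phi_s(z)-\mu z\|\le1/4$;*

*(b) if $\|z\|\le4$, then $\|\nabla\Phi_s(z)\|\le1/2$ and $|c_j(\nabla\Phi_s(z))-d_js_j|\lesssim\delta d_j$ for all $j$;*

*(c) the vectors $(\Psi_j(z))$ and $(\Delta_j(Az))$ have the same number of leading zeros, and their first nonzero entries have the same sign.*

**PROOF.** Fix a direction $h$ and let $\eta=Ah$. The second derivative of $\chi\psi_j$ along $h$ vanishes unless $\|\zeta^j\|_\infty\le\Lambda$. In that case $\theta''(\zeta_l)\ge\Lambda^{-6}$ for $l>j$. Its absolute value is therefore always $\lesssim\|h\|^2+\sum_{l>j}\theta''(\zeta_l)\eta_l^2$.

Put $S=\sum_ld_lr_l\theta''(\zeta_l)\eta_l^2$. By (7), the terms involving $\psi$ contribute to $h^T\nabla^2\Phi_sh$ an amount of absolute value $\lesssim\delta^2(\mu\|h\|^2+S)$. The other terms contribute $\mu\|h\|^2+\delta S$. The Hessian bound follows from (4).

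Next,

$$\nabla\Phi_s=\sum_jd_j(s_j+\delta\theta'(\zeta_j))v_j-\chi\sum_{j<l}s_j\frac{d_jr_j}{r_l}(\partial_l\psi_j)v_l-\sum_js_jd_jr_j\psi_j\nabla\chi+\mu z .$$

By (7), the coefficient of $v_l$ in the second sum is $\lesssim\delta^2d_l$ in absolute value, and the third sum has norm $\lesssim\delta^2\mu$. Since $|\theta'|\le1$ and $\mu\le\delta^2d_j$, the remaining assertions of (a) and (b) follow.

For (c), suppose that $\Psi_j(z)=0$ for $j<l$, so that $|\zeta_j|\le\Lambda$ for $j<l$. It suffices to show that $\Psi_l(z)$ and $\Delta_l(\zeta)$ have the same sign. If $|\zeta_l|>\Lambda$, both have the sign of $\zeta_l$. If $\psi_l(\zeta^l)=0$, they are equal. Otherwise $\|\zeta\|_\infty\le\Lambda$, so $\chi(z)=1$ and they are again equal. □

Let $\phi_0\equiv\max_s\Phi_s$. This function is strongly convex with modulus $\mu/2$. Call $s$ *active* at $u$ if $s_j=\operatorname{sgn}\Psi_j(u)$ whenever $\Psi_j(u)\ne0$. Since $\Phi_s$ is affine in $s$,

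$$\partial\phi_0(u)=\{\nabla\Phi_s(u)\mid s\text{ is active at }u\}.$$

The next lemma is the reason for the choice (6).

**LEMMA 2.** *Let $w=\nabla\Phi_s(u)$ with $\|u\|\le4$, and let $j\le|J|$. If $\operatorname{dist}(w_i,T')\le\gamma d_j/(4\Lambda)$ for all $i\in J$, then $|s_j|\le1-\gamma/2$.*

**PROOF.** Choose $t\in(T')^J$ nearest to $w_J$. Then $|(V_J^{-1}(w_J-t))_j|\le\gamma d_j/4$. By (5), (7) and Lemma 1(b), we have $|(V_J^{-1}w_J)_j-d_js_j|\lesssim\delta d_j$. In view of (4), the number $d_j|s_j|$ is thus within $\gamma d_j/2$ of $\mathcal D$. Now (6) gives the conclusion. □

We next modify the conjugate $\phi_0^*$. Let

$$W=T'+(-2\ell,2\ell),\qquad \tau(t)=\int_0^t\mathbf 1_W,\qquad \Omega(t)=\int_0^t\tau .$$

The function $\tau$ is nondecreasing and $1$-Lipschitz, and it takes finitely many values outside $W$. Also $|\tau|\le4\ell M\le4\delta^{4m+1}$. We apply it to vectors componentwise.

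Define $\phi_1$ by $\phi_1^*(w)=\phi_0^*(w)+\sum_i\Omega(w_i)$. Since $\Omega\ge0$, we have $\phi_1\le\phi_0$, so $\phi_1$ is finite. A closed proper convex function has modulus of strong convexity $a$ if and only if its conjugate has a $(1/a)$-Lipschitz gradient (Rockafellar and Wets 1998, Proposition 12.60). Hence $\phi_1$ is strongly convex with modulus $\mu/4$. From $\nabla\phi_1^*=\nabla\phi_0^*+\tau$ we get

$$w\in\partial\phi_1(z)\iff w\in\partial\phi_0(z-\tau(w)). \tag{8}$$

Primes will mark the objects built from a second system $\psi'$.

**LEMMA 3.** *The following holds for almost every $z$ with $\|z\|\le7/2$. Let $w=\nabla\phi_1(z)$ and $u=z-\tau(w)$. If $\psi$ and $\psi'$ give the same label to $Au$, then $\tau(\nabla\phi_1'(z))=\tau(w)$.*

**PROOF.** We may assume that $\phi_1$ and $\phi_1'$ are differentiable at $z$. Let $k$ be the number of leading zeros of $(\Psi_j(u))$. By Lemma 1(c), the set on which $\Psi_1=\dots=\Psi_k=0$ is a $C^1$ image of $R^{m-k}$. If fewer than $k$ components of $w$ lie in $W$, then $\tau(w)$ lies in a fixed finite union of affine subspaces of dimension less than $k$. The points $z=u+\tau(w)$ for which this happens form a null set, which we discard.

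Thus there is a set $J$ with $|J|=k$ and $w_i\in W$ for all $i\in J$. By (8), $w=\nabla\Phi_s(u)$ for some active $s$. By (4) and (7), $2\ell\le\gamma d_j/(4\Lambda)$ for every $j$. Lemma 2 therefore yields

$$|s_j|\le1-\gamma/2\qquad(j\le k). \tag{9}$$

If $k<m$, then $|s_{k+1}|=1$. Applying Lemma 2 to $J\cup\{i\}$ with $j=k+1$ shows that

$$\operatorname{dist}(w_i,T')>\gamma d_{k+1}/(4\Lambda)\qquad(i\notin J). \tag{10}$$

We construct a subgradient of $\phi_0'$ at $u$ that agrees with $w$ on $J$. For $j>k$, put $s_j'=\operatorname{sgn}\Psi_j'(u)$. For $j\le k$, let $s_j'$ vary subject to $|s_j'-s_j|\le\gamma/2$. By (9), Lemma 1(c) and the hypothesis on labels, every such $s'$ is active for $\psi'$ at $u$. Moreover $s'_{k+1}=s_{k+1}$ if $k<m$.

Let $w'=\nabla\Phi'_{s'}(u)$ and $e=w'-w$. Lemma 1(b) and (7) give

$$|c_j(e)-d_j(s_j'-s_j)|\lesssim\delta d_j\quad(j\le k),\qquad |c_l(e)|\lesssim\delta d_{k+1}\quad(l>k). \tag{11}$$

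By (4), (5) and (11), the number $(V_J^{-1}e_J)_j/d_j$ differs from $s_j'-s_j$ by at most $\gamma/2$, for every $j\le k$. Brouwer's theorem, applied on the cube over which $s'$ varies, provides a choice with $e_J=0$.

If $k=m$, this means that $w'=w$. If $k<m$, then (5) and (11) give $\|e\|_\infty\lesssim\delta d_{k+1}$. By (4) and (10), the segment between $w_i$ and $w_i'$ then misses $W$ for each $i\notin J$. In both cases $\tau(w')=\tau(w)$. Hence $w'\in\partial\phi_0'(z-\tau(w'))$, and (8) shows that $w'=\nabla\phi_1'(z)$. □

**PROOF OF THEOREM 1.** Let $\sigma=\ell^2/4$. Let $\varrho$ be the product of $m$ copies of a fixed smooth even probability density, rescaled to have support in $[-\sigma/m,\sigma/m]$. Put $\phi_2=\phi_1*\varrho$, so that $\nabla\phi_2=\nabla\phi_1*\varrho$. We take $\kappa_0=\delta^{-10m-7}$ and

$$\phi_\psi=(4/\mu)\phi_2+a_0,$$

where $a_0$ is a constant, independent of $\psi$, to be chosen last.

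(a) The function $\phi_2$ is smooth and strongly convex with modulus $\mu/4$. By (8) and Lemma 1(a), $\|\nabla\phi_1(z)-\mu z\|\le1$ almost everywhere. Hence $\|\nabla^2\phi_2\|\le\mu+\int\|\nabla\varrho\|\le Cm^2/\sigma$, which gives (a).

(b) Let $z^*=A^{-1}\zeta^*$. Then $\|z^*\|\le1$, and every $s$ is active at $z^*$. Suppose $\|w\|_\infty\le\ell$. By Lemma 1(b), $c_j(\nabla\Phi_s(z^*)-w)/d_j$ differs from $s_j$ by at most $1/2$. By Brouwer's theorem, $w\in\partial\phi_0(z^*)$.

Since $\tau(w)=w$ for such $w$, (8) shows that $\nabla\phi_1(z)=z-z^*$ for $\|z-z^*\|_\infty<\ell$. As $\varrho$ is even, $\nabla\phi_2(z^*)=0$. The last assertion of (b) follows from $\|A\|_\infty\le\Lambda\delta^{-4m}$.

(c) Let $\bar z$ range over almost all points of the ball of radius $\sigma$ about $z$. Write $w=\nabla\phi_1(\bar z)$ and $u=\bar z-\tau(w)$.

Suppose first that $\|z\|\ge3$. Then $\|u\|>2$, so $\phi_0$ and $\phi_0'$ coincide near $u$. By (8), $w\in\partial\phi_1'(\bar z)$. Also $\phi_1$ and $\phi_1'$ both have the value $\phi_0(u)+w^T\tau(w)-\sum_i\Omega(w_i)$ at $\bar z$. Thus $\phi_2(z)$ and $\nabla\phi_2(z)$ do not depend on the system at all.

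Suppose next that $\|z\|<3$. We have

$$\|Au-Az\|_\infty\le\Lambda\delta^{-4m}(\sigma+4\delta^{4m+1})\le1/\Lambda.$$

By Lemma 3, $\tau(w)$ is the same function of $\bar z$ for both systems. Let $w^1,w^2$ correspond to two points $\bar z^1,\bar z^2$ of the ball. The properties of $\tau$, the monotonicity of $\partial\phi_0$ and the bound $\|w^1-w^2\|\le1$ give

$$\|\tau(w^1)-\tau(w^2)\|^2\le(w^1-w^2)^T(\tau(w^1)-\tau(w^2))\le(w^1-w^2)^T(\bar z^1-\bar z^2)\le2\sigma<\ell^2. \tag{12}$$

Fix $i$ and $t\in T_p\cap[-1,1]$, and let $a(\bar z)=\tau(w_i)-\tau(t)$. By (12), one of three cases occurs: $a>0$ throughout, $a<0$ throughout, or $|a|<\ell$ throughout.

In the first two cases, $\partial_i\phi_2(z)-t$ has the sign of $a$. In the third case $w_i-t=a$, because $(t-\ell,t+\ell)\subseteq W$. Then $\partial_i\phi_2(z)-t=(a*\varrho)(z)$. In every case the sign of $\partial_i\phi_2(z)-t$ is the same for both systems. For $|t|>1$ this follows from $\|w\|\le1/2$. Since $4/\mu$ is a power of two, multiplication by it preserves $T_p$. Hence the two gradients have the same reading.

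Finally, $\phi_2$ is independent of $\psi$ on the sphere $\|z\|=3$, and its gradient has norm at most $1/2$ inside. Its values in that ball therefore lie in a bounded interval independent of $\psi$. The set $T_p$ has arbitrarily long gaps. We choose $a_0$ so that all values of all $\phi_\psi$ in the ball lie in one gap. □

## 3. The triangular case

We now show that a $\Lambda$-system is hard to solve from its labels. In this section all distances are measured in the $\infty$-norm.

Fix an integer $B\ge2$. Let $\beta:R\to[0,1]$ be a fixed smooth function with support in $[-1,1]$, whose integer translates sum to $1$, and with $\beta\ge1/2$ on $[-1/2,1/2]$. With a sufficiently large integer $C_\beta$, depending only on $\beta$, set

$$N=20m2^m3^B,\qquad h=(10C_\beta mNB^m)^{-1},\qquad \Lambda=h^{-2m-1},$$

$$h_k=h^{m+1-k},\qquad \rho_k=10B^mh_k,\qquad R_k=N+3(m-k)\qquad(k=0,\dots,m).$$

Then $\log\Lambda\le Cm^2B$. Also $1/\Lambda\le\rho_{k-1}\le h_k$ and $\rho_k\le1$ for $k\ge1$.

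Let $\mathcal A_k$ be the set of points of $[-R_k,R_k]^{m-k}$ whose coordinates are multiples of $h_k$. Choose numbers $\xi_{k,a}\in\{1,\dots,N\}$ independently and uniformly, for $1\le k\le m$ and $a\in\mathcal A_k$. Define

$$\psi_k(\zeta^k)=\sum_{a\in\mathcal A_k}\xi_{k,a}\prod_{j>k}\beta\big((\zeta_j-a_j)/h_k\big). \tag{13}$$

We have $0\le\psi_k\le N$, and the first and second partial derivatives of $\psi_k$ are bounded by $C_\beta N/h_k^2$. Thus (13) is a $\Lambda$-system. The function $\Delta_k$ depends only on $\zeta^{k-1}$ and has Lipschitz constant at most $C_\beta mN/h_k=1/\rho_{k-1}$.

The *depth* of $\zeta$ is the largest $k$ such that $|\Delta_j(\zeta)|\le1$ for all $j\le k$. The *view* at $\zeta$ consists of:

- the depth $k$;
- the sign of $\Delta_{k+1}(\zeta)$, if $k<m$;
- all $\xi_{j,a}$ with $j\le k$ and $\|a-\zeta^j\|_\infty\le2h_j$.

On the cube of radius $1/\Lambda$ about $\zeta$, the view determines $\Delta_1,\dots,\Delta_k$, and $\Delta_{k+1}$ keeps its nonzero sign. Hence the view determines all labels on that cube.

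Consider a deterministic procedure that adaptively queries fewer than $B^m$ points and receives their views. Let $U_k$ be the set of vectors $\zeta^k$ arising from queries $\zeta$ of depth at least $k$ with $\|\zeta^k\|_\infty\le R_k-1$. Let $E_k$ be the event that $U_k$ can be covered by fewer than $B^{m-k}$ sets of diameter at most $\rho_k$. The event $E_0$ is certain, and $E_m$ says that no query has depth $m$.

**LEMMA 4.** *For $k=1,\dots,m$, the probability that $E_{k-1}$ holds and $E_k$ fails is at most $1/(4m)$.*

**PROOF.** Fix all $\xi_{j,a}$ with $j\ne k$. We simulate the procedure using limited access to level $k$.

A query of depth less than $k-1$ needs no such access. Nor does a query with $\|\zeta^{k-1}\|_\infty>R_{k-1}-1=R_k+2$. For such a query, either $|\zeta_k|>N+2$, so that $|\Delta_k(\zeta)|>1$ with known sign, or no point of $\mathcal A_k$ is within $2h_k$ of $\zeta^k$.

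Every other query $\zeta$ is *tested*, unless an earlier tested query $\eta$ satisfies $\|\zeta^{k-1}-\eta^{k-1}\|_\infty\le\rho_{k-1}$. The test of a query $\eta$ returns $+$ if $\Delta_k(\eta)>2$, returns $-$ if $\Delta_k(\eta)<-2$, and returns $0$ otherwise. We call $\eta^k$ the *site* of the test. After an outcome $0$, we inspect all $\xi_{k,a}$ with $a$ within $3h_k$ of the site.

A test determines the view at each query that it serves. After $+$ or $-$, this follows from the Lipschitz bound on $\Delta_k$. After $0$, it follows from $\rho_{k-1}\le h_k$. Put $s=B^{m-k}$. The tested queries give points of $U_{k-1}$ that are pairwise more than $\rho_{k-1}$ apart. So if $E_{k-1}$ holds, there are fewer than $Bs$ tests.

Call a test *fresh* if its outcome is $0$, its site has norm at most $R_k$, and no earlier test with outcome $0$ has its site within $4h_k$ of this site.

Each point of $U_k$ is within $\rho_{k-1}$ of the site of a test with outcome $0$. From that test, pass repeatedly to an earlier test with outcome $0$ whose site is within $4h_k$, as long as there is one. The total distance travelled is at most $5B^mh_k=\rho_k/2\le1$. The last site therefore has norm at most $R_k$, and the last test is fresh. Thus the cubes of diameter $\rho_k$ about the fresh sites cover $U_k$. If $E_k$ fails, there are at least $s$ fresh tests.

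Now fix a string $\omega\in\{+,-,0\}^{Bs}$. Consider the run in which the successive tests are answered from $\omega$, while inspections return the true values. Stop the run if $\omega$ is exhausted or the procedure has no next move. This run depends on level $k$ only through the inspected values. Conditionally on its past, the uninspected values are independent and uniform. The past also determines whether each earlier answer $0$ was correct.

At a fresh test of this run, a point $a\in\mathcal A_k$ nearest to the site is within $h_k/2$ of it. So $\xi_{k,a}$ has not been inspected, and its coefficient in (13) is at least $2^{-m}$. The conditional probability that the answer $0$ is correct is therefore at most

$$\pi\equiv5\cdot2^m/N=3^{-B}/(4m).$$

Hence the probability that the run has at least $s$ fresh tests, of which the first $s$ are answered correctly, is at most $\pi^s$.

If $E_{k-1}$ holds and $E_k$ fails, this event occurs for any string that begins with the true outcomes. Summing over all strings gives the bound $3^{Bs}\pi^s\le1/(4m)$. □

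**THEOREM 2.** *Let $\psi$ be the random system (13). Suppose that a deterministic procedure adaptively queries fewer than $B^m$ points and is told all labels on the cube of radius $1/\Lambda$ about each. The probability that some query is within $1/\Lambda$ of $\zeta^*$ is at most $1/4$.*

**PROOF.** The procedure can be run from views. A point within $1/\Lambda$ of $\zeta^*$ has depth $m$. By Lemma 4, $E_m$ fails with probability at most $1/4$. □

## 4. The convex case

We combine the preceding results to obtain the lower bound.

**THEOREM 3.** *There is an absolute constant $C$ with the following property. Let $m\ge1$, $p\ge0$ and $b\ge Cm^2(m+p)$. Consider the $C^\infty$ functions $\phi$ on $R^m$ with $I\preceq\nabla^2\phi\preceq2^bI$ whose minimizer lies in the unit ball. Suppose that a randomized algorithm has access only to $p$-digit readings of $(\phi,\nabla\phi)$, and that for each such $\phi$ it finds a point within $2^{-b}$ of the minimizer with probability at least $1/2$. Then in the worst case it uses at least*

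$$\left(\frac b{Cm^3}\right)^m$$

*readings. Consequently, (3) holds.*

**PROOF.** Apply Theorem 1 to the systems (13). This gives $\log\kappa_0\le C_1m^2(mB+p)$ for an absolute constant $C_1$. Take $C=8C_1$ and $B=\lfloor b/(2C_1m^3)\rfloor$. Then $B\ge4$ and $\kappa_0\le2^b$, so every $\phi_\psi$ belongs to the class considered.

Suppose that the algorithm never uses more than $P$ readings. By averaging, its random choices can be fixed so that it succeeds on $\phi_\psi$ with probability at least $1/2$ over $\psi$. By Theorem 1(c), its reading at $z$ is determined by the labels on the cube of radius $1/\Lambda$ about $Az$. Counting its output as one more query, we obtain a procedure of the kind in Theorem 2 with at most $P+1$ queries.

By Theorem 1(b), this procedure comes within $1/\Lambda$ of $\zeta^*$ with probability at least $1/2$. Hence $P\ge B^m-1\ge(B/2)^m\ge(b/(Cm^3))^m$.

For (3), use $F(x,z)=(x,\nabla\phi_\psi(z))$, which satisfies (2). □

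## 5. The mixed monotone case

We turn to upper bounds. All algorithms in this section are deterministic. The first lemma is a form of the accuracy certificates of Nemirovski et al. (2010), and it is proved in the Appendix.

**LEMMA 5.** *Let $X\subset R^d$ be a cube, $x^*\in X$, $a>0$, $\eta>0$ and $\Theta\ge2$. Suppose that for each $x\in X$ a subroutine returns a vector $\Gamma(x)$ with*

$$\Gamma(x)^T(x-x^*)\ge a(\|x-x^*\|^2-\eta^2),\qquad \|\Gamma(x)\|\operatorname{diam}X\le\Theta a\eta^2.$$

*Given only $X$ and $\Theta$, one can find a point of $X$ within $2\eta$ of $x^*$ by $Cd\log\Theta$ calls.*

The next two lemmas deal with the free variables. In both, $1\le m<\kappa$, and $g:R^m\to R^m$ satisfies the first two conditions of (2) together with $\|g(0)\|\le\kappa^4$. We seek a point within $\kappa^{-7}$ of the zero $z^*$ of $g$.

**LEMMA 6.** *Such a point can be found from $(Cmb)^m$ evaluations of the signs of $g$.*

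**PROOF.** Let $\eta_k=\kappa^{-7}(3\kappa^2)^{k-m}$. We construct a procedure at level $k$ which, given $z^k$, approximates within $\eta_k$ the solution of $g_1=\dots=g_k=0$ in the first $k$ variables. At level $0$ there is nothing to do.

Fix $z^k$. For a trial value $z_k=t$, let $u(t)\in R^m$ be the point that solves the first $k-1$ equations. Let $t^*$ be the value for which it also solves the $k$th. By (2),

$$\|u(t)-u(t^*)\|^2\le(t-t^*)g_k(u(t))\le\kappa|t-t^*|\,\|u(t)-u(t^*)\|.$$

Thus $\|u(t)-u(t^*)\|\le\kappa|t-t^*|$. Also $g_k(u(t))$ has the sign of $t-t^*$ and absolute value at least $|t-t^*|$.

Bisect on $t$, evaluating the sign of $g_k$ at the approximation to $u(t)$ supplied by level $k-1$. This sign is correct whenever $|t-t^*|>\kappa\eta_{k-1}$. Hence $t^*$ stays within $\kappa\eta_{k-1}$ of the current interval. Once the interval has length at most $\kappa\eta_{k-1}$, one more call to level $k-1$ gives an error of at most $(2\kappa^2+1)\eta_{k-1}\le\eta_k$.

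The initial interval is given by $|t^*|\le\|g(0,z^k)\|\le\kappa^4+\kappa\|z^k\|$. All trial values are therefore bounded by $\kappa^{Cm}$, and each level makes at most $Cmb$ calls to the next. □

**LEMMA 7.** *If $k$ is an integer with $1\le k\le b$ and $p\ge b/k+2k+3$, then such a point can be found from $(Cmb)^{k+1}$ readings of $g$ with $p$ digits.*

**PROOF.** Let $K=\kappa^{1/k}$, $\nu_j=\kappa K^{-j}$ and $\alpha_j=4^{j-k-1}/K$. Put $Y_0=g$, and let $Y_j$ be the Yosida approximation of $Y_{j-1}$ defined by

$$Y_j(z)=\nu_j(z-u^*),\qquad\text{where}\quad Y_{j-1}(u^*)+\nu_j(u^*-z)=0.$$

By the theory of Minty (1962), $Y_j$ is well defined, monotone and $\nu_j$-Lipschitz. One reading evaluates $Y_0$ with relative error at most $2^{1-p}\le\alpha_0$ in the Euclidean norm. We claim that $Cmb$ evaluations of $Y_{j-1}$ with relative error $\alpha=\alpha_{j-1}$ yield one evaluation of $Y_j$ with relative error $\alpha_j$.

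Write $\nu=\nu_j$ and $D=\|z-u^*\|$. Then $\nu D\le\|Y_{j-1}(z)\|\le(1+K)\nu D$. So one evaluation either shows that $D=0$ or provides a number $D'\in[D,6KD]$. Let $X$ be the cube with center $z$ and side $2D'$. Let $\Gamma(u)$ be the computed value of $Y_{j-1}(u)$ plus $\nu(u-z)$. With $e=\|u-u^*\|$ we have, since $\alpha K\le1/2$,

$$\Gamma(u)^T(u-u^*)\ge\nu e^2-\alpha\nu(D+Ke)e\ge\frac\nu4\big(e^2-(2\alpha D)^2\big).$$

Also $\|\Gamma(u)\|\le5K\nu\operatorname{diam}X$. Lemma 5 applies with $\Theta=CmK^3/\alpha^2\le\kappa^C$. It locates $u^*$ within $4\alpha D=\alpha_jD$, which proves the claim.

Let $\lambda=\sum_{j=1}^k1/\nu_j\ge1$ and $u=z-\lambda Y_k(z)$. The recursion gives $Y_k(z)=g(u)$, so $z-z^*=(u-z^*)+\lambda g(u)$. Strong monotonicity implies $\|u-z^*\|\le\|z-z^*\|/2$ and $\lambda\|Y_k(z)\|\le\|z-z^*\|$. As $\alpha_k\le1/4$, the computed value of $u$ is within $(3/4)\|z-z^*\|$ of $z^*$. Starting from the origin, $Cb$ such steps suffice. □

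**THEOREM 4.** *Let $S=1$ if $m=0$, and $S=(Cmb)^m$ otherwise. If $m\ge1$ and $p\ge b/k+2k+3$ for an integer $1\le k\le b$, one may instead take $S=(Cmb)^{k+1}$. Then*

$$Q(0,m,b,p)\le S\qquad\text{and}\qquad Q(n,m,b,p)\le Cnb(b+S)\quad(n\ge1).$$

**PROOF.** The case $n=0$ follows from Lemmas 6 and 7. Let $n\ge1$. By (2), $\|(x^*,z^*)\|\le\kappa$, so $x^*\in X\equiv[0,\kappa]^n$. For $x\in X$, let $z(x)$ be the zero of $g(x,\cdot)$, and put $\bar f(x)=f(x,z(x))$. Conditions (2) show that $\bar f$ is strongly monotone with modulus $1$ and that $x\mapsto(x,z(x))$ is $\kappa$-Lipschitz.

Since $\|g(x,0)\|\le\kappa^4$, we can find $z$ within $\kappa^{-7}$ of $z(x)$ from $S$ readings. At this point $\|f(x,z)\|\le\kappa^7$. The readings of $H$ contain the signs of $f(x,z)-y$. Bisection on all components of $y$ at once therefore yields, from $Cb$ further readings, a vector $\Gamma(x)$ within $\eta=\kappa^{-5}$ of $\bar f(x)$.

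Let $e=\|x-x^*\|$. Since $\bar f(x^*)^T(x-x^*)\ge0$,

$$\Gamma(x)^T(x-x^*)\ge e^2-\eta e\ge(e^2-\eta^2)/2.$$

Lemma 5, with $\Theta=\kappa^C$, finds $x$ within $2\eta$ of $x^*$ after $Cnb$ calls. One last computation of $z$ gives a total error of at most $2\kappa\eta+\kappa^{-7}\le1/\kappa$. □

**COROLLARY 1.** *For fixed $m\ge1$ and $p\ge0$, the number $Q(0,m,b,p)$ is of exact order $b^m$ as $b\to\infty$. This remains true when $g$ is required to be the gradient of a $C^\infty$ function.*

**PROOF.** Combine Theorems 3 and 4. □

**COROLLARY 2.** *Let the number of digits be a function $p(b)$. Then $Q(n,m,b,p(b))$ is bounded by a polynomial in $n$, $m$ and $b$ if and only if*

$$\liminf_{b\to\infty}p(b)/b>0.$$

**PROOF.** If the lower limit is positive, a single $k$ satisfies $p(b)\ge b/k+2k+3$ for all large $b$. Theorem 4 then gives a polynomial bound. Only finitely many triples $(n,m,b)$ remain, because $n+m<2^b$.

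If the lower limit is zero, then for each fixed $m$ there are arbitrarily large $b$ with $b\ge Cm^2(m+p(b))$. By (3), no polynomial of degree less than $m$ is an upper bound. Since $m$ is arbitrary, the result follows. □

The proof of Theorem 4 explains why the two kinds of variables behave differently. A slack variable can cancel the leading digits of $f$ and expose the following ones. The equations $g=0$ offer no such cancellation, and Theorem 1 shows that their hidden digits can be kept out of reach.

We close with the scope of the lower bound. It concerns algorithms whose only access to the problem is through readings. It covers Jacobians obtained by finite differences, but not Jacobians supplied by a separate oracle, and it says nothing about problems given by explicit data. The hard mappings are nonlinear, and our bounds on their condition numbers are exponential in a power of $m$.

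## Appendix A

We prove Lemma 5. We use the theorem of Grünbaum (1960): a closed halfspace whose boundary passes through the centroid of a convex body contains at most the fraction $1-1/\mathrm e$ of its volume.

**PROOF OF LEMMA 5.** Let $X_0=X$. At step $t$, call the subroutine at the centroid $x_t$ of $X_{t-1}$, obtaining $\Gamma_t$. If $\Gamma_t=0$, then $\|x_t-x^*\|\le\eta$ and we stop. Otherwise put

$$X_t=\{x\in X_{t-1}\mid\Gamma_t^T(x_t-x)\ge0\}.$$

After $P\le Cd\log\Theta$ steps, $\operatorname{vol}X_P<\Theta^{-d}\operatorname{vol}X$. For any $x\in X$, the subset $x+\Theta^{-1}(X-x)$ of $X$ is then not contained in $X_P$. Hence some $t$ satisfies

$$\Gamma_t^T(x_t-x)\le\Theta^{-1}\|\Gamma_t\|\operatorname{diam}X\le a\eta^2.$$

Choose nonnegative weights $\lambda_t$ with sum $1$ that minimize $\max_{x\in X}\sum_t\lambda_t\Gamma_t^T(x_t-x)$. By the minimax theorem, the minimum is at most $a\eta^2$. Taking $x=x^*$ gives $\sum_t\lambda_t\|x_t-x^*\|^2\le2\eta^2$. By convexity, $\sum_t\lambda_tx_t$ is the required point. □

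## References

Anikin, A., A. Gornov, T. Zarodnyuk, A. Gasnikov (2026). Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444.

Basu, A., P. Kerger, M. Molinaro (2025). Tight lower bounds for binary first-order oracles for convex optimization. arXiv:2511.02082.

Batziou, E., J. Fearnley, A. Hollender, R. Savani (2026). No polynomial-time algorithm for Tarski fixed points unless cryptographic assumptions fail. arXiv:2611.27977.

Etessami, K., C. Papadimitriou, A. Rubinstein, M. Yannakakis (2020). Tarski's theorem, supermodular games, and the complexity of equilibria. *Proc. 11th Innovations in Theoretical Computer Science Conference*.

Fearnley, J., S. Gordon, R. Mehta, R. Savani (2020). Unique end of potential line. *J. Comput. System Sci.* **114** 1–35.

Grötschel, M., L. Lovász, A. Schrijver (1988). *Geometric Algorithms and Combinatorial Optimization*. Springer, Berlin.

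Grünbaum, B. (1960). Partitions of mass-distributions and of convex bodies by hyperplanes. *Pacific J. Math.* **10** 1257–1261.

Kojima, M., S. Mizuno, T. Noma (1989). A new continuation method for complementarity problems with uniform $P$-functions. *Math. Programming* **43** 107–113.

McLinden, L. (1980). The complementarity problem for maximal monotone multifunctions. In *Variational Inequalities and Complementarity Problems*, Wiley, New York, 251–270.

Minty, G. J. (1962). Monotone (nonlinear) operators in Hilbert space. *Duke Math. J.* **29** 341–346.

Monteiro, R. D. C., J.-S. Pang (1996). Properties of an interior-point mapping for mixed complementarity problems. *Math. Oper. Res.* **21** 629–654.

Nemirovski, A., S. Onn, U. G. Rothblum (2010). Accuracy certificates for computational problems with convex structure. *Math. Oper. Res.* **35** 52–78.

Nemirovski, A., D. Yudin (1983). *Problem Complexity and Method Efficiency in Optimization*. Wiley, New York.

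Polyak, B. T. (1987). *Introduction to Optimization*. Optimization Software, New York.

Rockafellar, R. T., R. J.-B. Wets (1998). *Variational Analysis*. Springer, Berlin.

Shellman, S., K. Sikorski (2003). A recursive algorithm for the infinity-norm fixed point problem. *J. Complexity* **19** 799–834.
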